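\documentclass{amsart}

\usepackage{amsmath}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{problem}{Problem $\mathbf{(P)}$}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title[A short proof of Noether's theorem with time delay]{Variational problems
of Herglotz type with time delay: a short proof of Noether's first theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the first Noether theorem for delayed variational
problems of Herglotz type, due to Santos, Martins and Torres
[Discrete Contin. Dyn. Syst. 35 (2015), no.~9, 4593--4610].
Once a trajectory and its transform are compared at the same instant,
the theorem follows from the product rule. No DuBois--Reymond condition,
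integration by parts or optimal control theory is needed.
As corollaries, we obtain a conservation law valid along every extremal
and a single condition, necessary and sufficient, that replaces
the two additional hypotheses of the theorem.
\end{abstract}

\maketitle


\section{Introduction}

In the classical calculus of variations the action is an integral.
Herglotz \cite{Herglotz} defined it instead by a differential equation
$\dot z=L(t,x,\dot x,z)$, which allows an autonomous Lagrangian to describe
dissipation. Noether's correspondence between symmetries and conservation laws
\cite{Noether} survives in this setting: Georgieva and Guenther \cite{GG}
showed that the usual Noether quantity is conserved after multiplication
by an integrating factor.

The study of Lagrangians with a delayed argument goes back to El'sgol'c
\cite{Elsgolc}, and their symmetries were considered by Frederico and Torres
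\cite{FT}. Santos, Martins and Torres \cite{SMT} brought the two subjects
together in the following problem, where $0\le\tau<b-a$ and
$$
[x,z]_\tau(t):=\bigl(t,x(t),\dot x(t),x(t-\tau),\dot x(t-\tau),z(t)\bigr).
$$

\begin{problem}
Let $\beta,\gamma\in\mathbb R$ and $\delta\in C^2([a-\tau,a],\mathbb R)$ be given.
Call $x\in C^2([a-\tau,b],\mathbb R)$ admissible if $x=\delta$ on $[a-\tau,a]$
and $x(b)=\beta$. Among admissible functions, extremize $z(b)$, where
\begin{equation}
\label{eq:z}
\dot z(t)=L[x,z]_\tau(t),\quad t\in[a,b],\qquad z(a)=\gamma .
\end{equation}
Here $L\in C^1([a,b]\times\mathbb R^5,\mathbb R)$, and its partial derivatives
$\partial_2L,\dots,\partial_6L$ are differentiable in $t$ along admissible functions.
\end{problem}

The main result of \cite{SMT} is a Noether theorem for $(P)$. Its proof
rests on a DuBois--Reymond theorem and two lemmas on invariance, which are
combined through a change of variable and an integration by parts on each of
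$[a,b-\tau]$ and $[b-\tau,b]$. The same authors later took a second route,
reducing the problem to a control problem without delay and applying the
Noether theorem of optimal control \cite{SMT2}. The version stated there
omits the two additional hypotheses of \cite{SMT}, and does not hold in that
generality (Example~\ref{ex:1}). A Birkhoffian counterpart, which we have not
examined, is the subject of \cite{Zhang2}.

Our goal is to prove the theorem of \cite{SMT} with one first-order expansion
and one application of the product rule. A symmetry with generators $\sigma$
in time and $\xi$ in space changes $x$, at a fixed instant, at the rate
$w=\xi-\sigma\dot x$, and it changes $z$ at the rate $-\sigma L$.
Noether's quantity is a weighted difference of these two rates.
The Euler--Lagrange equation gives the derivative of the first term and
invariance gives that of the second. Since time is no longer varied,
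the DuBois--Reymond condition plays no role.

The variation $w$ is classical: it is used by Noether \cite{Noether} and is called
the characteristic of the symmetry in \cite{Olver}. Zhang \cite{Zhang1} works with
variations at fixed time in Herglotz problems without delay, and
Heredia and Llosa \cite{HL} obtain from them conserved quantities with
integral terms for nonlocal Lagrangians. The closest work to ours is by
Dorodnitsyn, Kozlov and Meleshko \cite[Lemma~8.1 and Theorem~8.2]{DKM}.
For delayed Lagrangians independent of $z$, they show that the derivative
of Noether's quantity is a difference $P(t+\tau)-P(t)$ along solutions of a
combination of the Euler--Lagrange equation and an equation of DuBois--Reymond type.
Our relation \eqref{eq:balance} has the same shape, and agrees with theirs when
$\sigma=0$ and $\partial_6L=0$, but it needs only the Euler--Lagrange equation.

Section~\ref{sec:review} fixes the definitions. In Section~\ref{sec:main}
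we prove Noether's theorem (Theorem~\ref{thm:noether}) and read off two
corollaries from the proof. Section~\ref{sec:ex} contains two examples
on the role of the hypotheses. All proofs apply to $\mathbb R^n$-valued
trajectories if products of vectors are read as inner products.


\section{Review of extremals and invariance with time delay}
\label{sec:review}

We take only definitions from \cite{SMT}. Along a given trajectory, $L$ and $L_i$
stand for the functions $L[x,z]_\tau(t)$ and $\partial_iL[x,z]_\tau(t)$, and we write
$$
f^{\pm}(t):=f(t\pm\tau),\qquad
\lambda(t):=\exp\Bigl(-\int_a^tL_6(s)\,ds\Bigr).
$$

\begin{definition}[Generalized extremals with time delay]
A function $x\in C^2([a-\tau,b],\mathbb R)$ is a generalized extremal with time delay if
\begin{equation}
\label{eq:EL}
\frac{d}{dt}\bigl(\lambda L_3+\lambda^+L_5^+\bigr)=\lambda L_2+\lambda^+L_4^+
\end{equation}
on $[a,b-\tau]$, and the same equation without the terms marked $+$
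holds on $[b-\tau,b]$.
\end{definition}

Because $\dot\lambda=-\lambda L_6$, these are the Euler--Lagrange equations
(8)--(9) of \cite{SMT}.

Now take a one-parameter group
\begin{equation}
\label{eq:group}
\bar t=t+\epsilon\,\sigma(t,x)+o(\epsilon),\qquad
\bar x=x+\epsilon\,\xi(t,x)+o(\epsilon),
\end{equation}
with $C^1$ generators. The group is the flow of its generators, so these expansions
and their first derivatives in $(t,x)$ hold uniformly on compact sets.
We regard $\sigma$, $\xi$ and $\bar t$ as functions of $t$ along $x$.

For small $\epsilon$, the group carries the graph of $x$ over $[a,b]$ to the graph of
a function $\bar x$ over an interval $[\bar a,\bar b]$.
As in \cite[proof of Theorem~3.9]{SMT}, the generators are taken to be zero
for $t<a$: the prescribed history stays in place, and $\bar x=x$ to the left
of $\bar a$ (see also Remark~\ref{rem:history}). The function $\bar z$ solves the
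differential equation in \eqref{eq:z} for $\bar x$, with $\bar z(\bar a)=\gamma$.
Where an argument falls slightly outside its domain, $L$ and $x$ are
extended with the same smoothness.

\begin{definition}[Invariance with time delay]
\label{def:inv}
The functional $z$ is invariant under \eqref{eq:group} if
\begin{equation}
\label{eq:inv}
\frac{d}{d\epsilon}\left\{L[\bar x,\bar z]_\tau(\bar t)\,
\frac{d\bar t}{dt}\right\}\biggm\vert_{\epsilon=0}=0 .
\end{equation}
\end{definition}

We need \eqref{eq:inv} only along the trajectory under study,
and only for $t\in(a,b)$ with $t\ne a+\tau$.


\section{Main results}
\label{sec:main}

Put
$$
w:=\xi-\sigma\dot x,\qquad R:=\lambda\bigl(L_4\,w^-+L_5\,\dot w^-\bigr),
$$
and note that $\dot w=\dot\xi-\dot x\dot\sigma-\sigma\ddot x$.
We first express invariance in terms of $w$.

\begin{lemma}[Necessary condition for invariance]
\label{lem:inv}
If $z$ is invariant under \eqref{eq:group}, then, for $t\in(a,b)$ with $t\neq a+\tau$,
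\begin{equation}
\label{eq:first}
\frac{d}{dt}(\lambda\sigma L)=-\lambda\bigl(L_2w+L_3\dot w\bigr)-R .
\end{equation}
\end{lemma}

\begin{proof}
The expression in braces in \eqref{eq:inv} is $\frac{d}{dt}\bar z(\bar t)$, and
$\bar z(\bar a)=z(a)$. Integration therefore gives $\bar z(\bar t)=z(t)+o(\epsilon)$.
(Dominated convergence applies because $L$ is locally Lipschitz and its arguments
move by $O(\epsilon)$ uniformly in $t$, the last one by Gronwall's inequality.)
By \eqref{eq:group}, we also have
$$
\bar x(\bar t)=x+\epsilon\xi+o(\epsilon),\qquad
\dot{\bar x}(\bar t)=\frac{\dot x+\epsilon\dot\xi}{1+\epsilon\dot\sigma}+o(\epsilon).
$$
Subtracting $f(\bar t)=f+\epsilon\sigma\dot f+o(\epsilon)$ for $f=x,\dot x,z$,
we find that, at equal instants,
$$
\bar x-x=\epsilon w+o(\epsilon),\qquad
\dot{\bar x}-\dot x=\epsilon\dot w+o(\epsilon),\qquad
\bar z-z=-\epsilon\sigma L+o(\epsilon).
$$
These expansions are locally uniform away from $a$, so we may use them
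at $\bar t$, and the first two at $\bar t-\tau$. Since
$L[x,z]_\tau(\bar t)\,d\bar t/dt=L+\epsilon\frac{d}{dt}(\sigma L)+o(\epsilon)$,
condition \eqref{eq:inv} reads
$$
\frac{d}{dt}(\sigma L)+L_2w+L_3\dot w+L_4w^-+L_5\dot w^--L_6\,\sigma L=0 .
$$
Multiplication by $\lambda$ gives \eqref{eq:first}.
\end{proof}

\begin{theorem}[Noether's first theorem with time delay---Theorem 3.9 of \cite{SMT}]
\label{thm:noether}
Let $z$ be invariant under \eqref{eq:group}, and let $x$ be a generalized
extremal with time delay such that
\begin{alignat}{2}
L_4^+\dot x+L_5^+\ddot x&=0&\quad&\text{on }[a-\tau,b-\tau],\label{eq:A}\\
L_4^+\xi+L_5^+(\dot\xi-\dot x\dot\sigma)&=0&&\text{on }[a,b-\tau].\label{eq:B}
\end{alignat}
Then
\begin{equation}
\label{eq:Q1}
\bigl(\lambda L_3+\lambda^+L_5^+\bigr)\xi
+\bigl[\lambda L-\dot x\bigl(\lambda L_3+\lambda^+L_5^+\bigr)\bigr]\sigma
\end{equation}
is constant on $[a,b-\tau]$, and
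\begin{equation}
\label{eq:Q2}
\lambda\bigl[L_3\,\xi+(L-\dot xL_3)\sigma\bigr]
\end{equation}
is constant on $[b-\tau,b]$.
\end{theorem}

\begin{proof}
Work on either interval, omitting the terms marked $+$ on the second.
With $p:=\lambda L_3+\lambda^+L_5^+$, the quantity in question is
$Q:=pw+\lambda\sigma L$. By \eqref{eq:EL} and the product rule,
$$
\frac{d}{dt}(pw)=\lambda\bigl(L_2w+L_3\dot w\bigr)+R^+ .
$$
Adding \eqref{eq:first}, we obtain, at all but finitely many points,
\begin{equation}
\label{eq:balance}
\dot Q=R^+-R .
\end{equation}
Now \eqref{eq:B} minus $\sigma$ times \eqref{eq:A} says that $R=0$ on $[a+\tau,b]$.
On $[a,a+\tau)$ we have $w^-=0$, so $R=0$ there too.
Hence the continuous function $Q$ is constant.
\end{proof}

\begin{remark}
Definition~\ref{def:inv} is Definition~3.6 of \cite{SMT} as written, with the delayed
arguments evaluated at $\bar t-\tau$. The computation in \cite[Lemma~3.8]{SMT}
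evaluates them at the image of $t-\tau$ under the group.
Our proof covers that reading as well. The two instants differ by
$\epsilon(\sigma^--\sigma)+o(\epsilon)$, so the only change is an extra term
$$
\lambda(\sigma^--\sigma)\bigl(L_4\dot x^-+L_5\ddot x^-\bigr)
$$
on the left of \eqref{eq:first}, and it vanishes by \eqref{eq:A}.
\end{remark}

\begin{remark}
\label{rem:history}
One may also let the group move the history. Lemma~\ref{lem:inv} and
\eqref{eq:balance} then hold with the same proofs, and so does
Theorem~\ref{thm:noether} if \eqref{eq:B} is required on all of $[a-\tau,b-\tau]$.
Under the convention of \cite{SMT} this extension of \eqref{eq:B} is automatic.
Example~\ref{ex:2} shows that one cannot do without both.
\end{remark}

\begin{remark}
The DuBois--Reymond conditions \cite[Theorem~3.5]{SMT} were not used,
but they follow in the same way. Under \eqref{eq:A}, the chain rule and \eqref{eq:EL} give
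$$
\frac{d}{dt}(\lambda L)=\lambda\bigl(L_1+L_2\dot x+L_3\ddot x\bigr),\qquad
\frac{d}{dt}(p\dot x)=\lambda\bigl(L_2\dot x+L_3\ddot x\bigr).
$$
Thus $\frac{d}{dt}(\lambda L-p\dot x)=\lambda L_1$ on each of the two intervals.
\end{remark}

Relation \eqref{eq:balance} was obtained without \eqref{eq:A} and \eqref{eq:B}.
For $\tau=0$ it reads $\dot Q=0$, which is the theorem of \cite{GG}.
For $\tau>0$ it has two further consequences. The first is an analogue
for problem $(P)$ of the nonlocal conservation laws of \cite{HL}.

\begin{corollary}
\label{cor:all}
If $z$ is invariant under \eqref{eq:group}, then, along every generalized
extremal with time delay,
$$
Q(t)-\int_t^{\min\{t+\tau,\,b\}}R(s)\,ds
$$
is constant on each of the intervals $[a,b-\tau]$ and $[b-\tau,b]$.
\end{corollary}

\begin{proof}
On each interval this function is continuous and, by \eqref{eq:balance},
has derivative zero outside a finite set.
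\end{proof}

\begin{corollary}
Let $\tau>0$, let $z$ be invariant under \eqref{eq:group}, and let $x$ be a generalized
extremal with time delay. Then \eqref{eq:Q1} and \eqref{eq:Q2} are both
constant on their respective intervals if and only if
$$
L_4^+w+L_5^+\dot w=0\quad\text{on }[a,b-\tau].
$$
\end{corollary}

\begin{proof}
The condition means that $R=0$ on $[a,b]$, so it is sufficient by \eqref{eq:balance}.
Conversely, if both quantities are constant, then \eqref{eq:balance} gives
$R=0$ on $[b-\tau,b]$ and $R=R^+$ on $[a,b-\tau]$, with finitely many exceptions.
Going backwards in steps of length $\tau$, we see that $R$ vanishes outside a finite set.
Since $R^+$ is continuous on $[a,b-\tau]$, it vanishes identically there.
\end{proof}


\section{Illustrative examples}
\label{sec:ex}

In both examples $[a,b]=[0,2]$, $\tau=1$ and $\lambda=1$,
and the group also moves the history, as in Remark~\ref{rem:history}.

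\begin{example}
\label{ex:1}
Invariance alone does not make $Q$ constant. Let
$$
L=\tfrac12\bigl(\dot x(t)-1\bigr)^2+\tfrac12x(t-1)^2,\qquad
x(t)=
\begin{cases}
\sinh(t-1),& t\in[-1,1],\\
t-1,& t\in[1,2].
\end{cases}
$$
The function $x$ is $C^2$ and solves the Euler--Lagrange equations,
which are $\ddot x=x$ on $[0,1]$ and $\ddot x=0$ on $[1,2]$.
It also satisfies the transversality condition $L_3(2)=0$.
The Lagrangian is autonomous, so we have invariance with $\sigma=1$ and $\xi=0$. Then
$$
R=-x^-\dot x^-,\qquad Q=\tfrac12\bigl(1-\dot x^2\bigr)+\tfrac12(x^-)^2 .
$$
On $[1,2]$ we get $Q=\frac12\sinh^2(t-2)$, which is not constant.
Thus the additional hypotheses cannot simply be deleted, as they are in
Corollary~3.13 of the arXiv version of \cite{SMT2}.
By contrast, the quantity of Corollary~\ref{cor:all} is
$$
\tfrac12\bigl(1-\dot x(t)^2\bigr)+\tfrac12x(\min\{t,1\})^2,
$$
which equals zero throughout $[0,2]$.
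\end{example}

\begin{example}
\label{ex:2}
Let $f\not\equiv0$ be a smooth function supported in $(0,1)$, and let
$$
L=\tfrac12\dot x(t)^2+f(t)\bigl(x(t)-x(t-1)\bigr).
$$
We have invariance with $\sigma=0$ and $\xi=1$. The $C^2$ function with
$x=0$ on $[-1,0]$ and $\ddot x=f$ on $[0,2]$ is a generalized extremal with time delay.
Hypotheses \eqref{eq:A} and \eqref{eq:B} hold, because $L_5=0$,
$L_4^+=0$ on $[0,1]$ and $\dot x=0$ on $[-1,0]$.
Nevertheless, $Q=\dot x$ is not constant on $[0,1]$.
Hence, when the history is moved, \eqref{eq:B} on $[a,b-\tau]$ alone is not enough:
the convention of \cite{SMT} that the generators vanish before $a$
is part of the theorem.
\end{example}


\end{document}
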